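# A short proof of convergence for DP-SGD with group-wise automatic clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

Bu, Liu, Wang, Zha and Karypis showed that, under symmetric gradient noise, differentially private SGD with group-wise automatic clipping converges at the rate $O(T^{-1/4})$. We give a short, self-contained proof. One elementary inequality controls the clipping, and the rest is the usual descent argument for SGD. With the same assumptions and learning rate, our bound holds for every $T$, has an explicit remainder, and improves the leading term of the original proof by a factor $\sqrt M$, where $M$ is the number of groups. The original statement and its proof carry different powers of the failure probability. We show that the printed power fails as a uniform guarantee at the original learning rate, and that it holds asymptotically under a suitable schedule.

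## 1 Introduction

Differentially private (DP) optimization limits the influence of each sample by clipping its gradient before Gaussian noise is added [1]. Group-wise clipping splits the $d$ parameters into $M$ groups and clips each group on its own. With the automatic (AUTO) clipping function [5, 10], the $m$-th group is updated by

$$
w_{t+1}^{(m)}=w_t^{(m)}-\eta\, G_t^{(m)},\qquad 
G_t^{(m)}=\frac1{\sqrt M}\sum_{i=1}^B\phi\big(g_{t,i}^{(m)}\big)+\sigma\,\mathcal N(0,I),\qquad 
\phi(x)=\frac{x}{\|x\|+\gamma}. \tag{1}
$$

Here $g_{t,i}$ is a per-sample gradient, $B$ is the batch size and $\sigma$ is the noise level.

Bu et al. [4, Theorem 1] showed that (1) has the same rate in $T$ as standard SGD. The difficulty is that $\phi$ is nonlinear, so the private gradient is biased. One has to show that its mean still points along the true gradient, even when the sampling noise is much larger than that gradient. In this work, we prove this in a form that can be summed over the groups and solved for the gradient norm directly.

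### 1.1 Contributions

1. **[One inequality for clipping]** Lemma 3.1 bounds the alignment between the clipped and true gradients by a single rational function. Its proof has no cases, truncation or calculus.
2. **[A short convergence proof]** Theorem 1 gives the convergence theorem established in [4], with better constants and no asymptotic step. Lemma 3.1 and Appendices A.1–A.2 form the whole proof.
3. **[The failure probability]** Theorem 2 deals with a mismatch between the statement and the proof in [4]. It is not used in proving Theorem 1.

### 1.2 Related works

The only earlier proof of the theorem that we know is in [4, Appendix A.2], which extends the single-group analysis of [5]. It rests on an alignment bound, stated there without proof, that involves a free parameter $r$ and the shifted norm $\|g_t^{(m)}\|-\xi/(r\sqrt M)$. Most of the argument is spent removing this shift. Our bound has no shift, so those steps disappear (Table 1).

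*Table 1: Steps of the two proofs.*

| Step | Bu et al. [4] | This work |
|---|---|---|
| Alignment | a family of shifted bounds indexed by $r$ | one bound, proved in full |
| Combining groups | a union bound | $\sum_m\lVert g^{(m)}\rVert^2=\lVert g\rVert^2$ |
| Solving for the norm | a second lemma on an inverse function and its expansion | completing a square |
| Final bound | minimization over $r$, then another expansion | AM–GM |

Pairing a noise vector with its negative is an established way to use symmetry, and we take it from [5, 6, 8]. Chen, Wu and Hong [6] treat threshold clipping. Their bound is proportional to the probability that the noise is small, which can be zero under our assumptions. Jakovetić et al. [8] and Armacki et al. [2] treat general nonlinearities for noise with a symmetric density that is positive near the origin. Yang et al. [10] study $\phi$ without symmetry, and their bound contains a non-vanishing term. Sanabria [9] treats a coordinate-wise rule under symmetric noise. These results do not imply the theorem of [4].

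The descent and telescoping argument is standard [7]. The use of Markov's inequality and both learning rates follow [4], which takes the non-private learning rate from [3].

## 2 Preliminaries

We work in the setting of [4].

1. The loss is $L$, the initial point $w_0$ is fixed, and $L_t=L(w_t)$.
2. The gradient is $g_t=\nabla L(w_t)=[g_t^{(1)},\dots,g_t^{(M)}]$, and all norms are Euclidean.
3. The stability constant is $\gamma=0.01$.
4. The Gaussian vector in each step is independent of the batch and of the past. We write $\mathbb E_t$ for expectation given the history up to $w_t$.

The privacy budget enters only through $\sigma\ge0$, which is arbitrary.

## 3 Alignment of the clipped gradient

**Lemma 3.1.** *Let $g$ be a fixed vector, and let $z$ be a random vector with $z\overset{\mathcal D}{=}-z$ and $\mathbb E\|z\|^2\le s^2$, where $s\ge0$. Then*

$$
g^\top\mathbb E\,\phi(g+z)\ \ge\ \frac{\|g\|^2}{2\|g\|+(s+\gamma)^2/\gamma}.
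$$

*Proof.* First fix $z$. Put $x=g+z$, $y=g-z$, $a=\|x\|$, $b=\|y\|$, and

$$
p=ab+x^\top y,\qquad D=2\|g\|+(\|z\|+\gamma)^2/\gamma .
$$

By Cauchy–Schwarz, $p\ge0$. Since $x+y=2g$ and $(x+y)^\top(bx+ay)=(a+b)p$, passing to a common denominator gives

$$
2g^\top\big(\phi(x)+\phi(y)\big)=\frac{(a+b)\,p+4\gamma\|g\|^2}{ab+\gamma(a+b)+\gamma^2}. \tag{2}
$$

The numerator is at least $\frac{4\|g\|^2}{D}(p+\gamma D)$, because $a+b\ge2\|g\|\ge4\|g\|^2/D$. The denominator is at most $p+\gamma D$, because $ab=p+\|z\|^2-\|g\|^2$ and $a+b\le2\|g\|+2\|z\|$. So (2) is at least $4\|g\|^2/D$.

Now average over $z$. By symmetry, $\mathbb E\phi(x)=\mathbb E\phi(y)$, and Jensen's inequality gives

$$
g^\top\mathbb E\,\phi(g+z)\ge\mathbb E\frac{\|g\|^2}{D}\ge\frac{\|g\|^2}{\mathbb E D}.
$$

Finally, $\mathbb E(\|z\|+\gamma)^2\le(s+\gamma)^2$. ∎

## 4 Convergence with group-wise clipping

The following are the three assumptions of [4].

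**Assumption 4.1 (Lower bound).** The loss satisfies $L\ge L_*$ everywhere.

**Assumption 4.2 (Smoothness).** For all $v,w$,
$$L(v)\le L(w)+\nabla L(w)^\top(v-w)+\tfrac{\mathcal L}{2}\|v-w\|^2.$$

**Assumption 4.3 (Gradient noise).** Given the past, for each group $m$ the vectors $g_{t,i}^{(m)}-g_t^{(m)}$, $i=1,\dots,B$, are i.i.d. and symmetric about zero, with expected squared norm at most $\xi^2/M$.

We abbreviate

$$
\Delta=L_0-L_*,\qquad K=1+\frac{\sigma^2d}{B^2},\qquad A=\sqrt{\frac{2M\Delta\mathcal LK}{T}}.
$$

We take $\Delta,\mathcal L>0$, since otherwise $g_0=0$.

### 4.1 The guarantee and the number of groups

**Theorem 1.** *Let Assumptions 4.1–4.3 hold, and let $T\ge1$ and $0<\varrho<1$. DP-SGD (1) with $\eta=\frac1B\sqrt{2\Delta/(\mathcal LKT)}$ satisfies*

$$
\max_{0\le t<T}\mathbb P\left(\|g_t\|<\frac1{\sqrt M}\Big(20\xi+\frac{\sqrt M}{5}\Big)\Big(\frac{2M\Delta\mathcal LK}{\varrho^2T}\Big)^{1/4}+10\Big(\frac{2M\Delta\mathcal LK}{\varrho^2T}\Big)^{3/4}\right)\ge1-\varrho. \tag{3}
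$$

*In particular, the second term is $O(\varrho^{-3/2}T^{-3/4})$ and the whole radius is $O(\varrho^{-3/2}T^{-1/4})$.*

*Standard SGD with $\eta=1/(\mathcal L\sqrt T)$ satisfies*

$$
\max_{0\le t<T}\mathbb P\left(\|g_t\|<\frac{1}{\sqrt\varrho\;T^{1/4}}\sqrt{2\Delta\mathcal L+\frac{\xi^2}{B}}\right)\ge1-\varrho. \tag{4}
$$

The proof is in Appendices A.1 and A.2. For comparison, the last display of the DP-SGD proof in [4, Appendix A.2] has the radius

$$
\Big(20\xi+\frac{\sqrt M}{5}\Big)\Big(\frac{2M\Delta\mathcal LK}{\varrho^2T}\Big)^{1/4}+O\big(\varrho^{-3/2}T^{-3/4}\big). \tag{5}
$$

Thus (3) implies that result and divides its leading term by $\sqrt M$. Likewise, (4) implies the non-private bound of [4], which has $1/\varrho$ in place of $1/\sqrt\varrho$.

For fixed $\xi$, the leading term of (3) is proportional to $\xi M^{-1/4}+\gamma M^{1/4}$, so it increases with $M$ only once $M>(\xi/\gamma)^2$. This does not show that more groups are better: (3) is only an upper bound, and Assumption 4.3 itself depends on the grouping.

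### 4.2 The power of the failure probability

The statement of [4, Theorem 1] prints $\varrho T$ under the fourth root, where its proof obtains $\varrho^2T$ as in (5). We call (5) with this replacement the *printed radius*. When $\varrho\ge M^{-2}$, our factor $1/\sqrt M$ absorbs the difference, so (3) already gives the printed radius. For general $\varrho$, its validity depends on the learning rate and on the uniformity intended, neither of which the statement in [4] specifies.

**Theorem 2.** *Fix $0<\varrho<1$.*

*(i) Fix $\sigma$ and a problem satisfying Assumptions 4.1–4.3. For every sufficiently large $T$, there is a deterministic learning-rate schedule under which (3) holds with $\varrho T$ in place of $\varrho^2T$ in both terms.*

*(ii) Fix $\eta_0>0$. For every sufficiently large $T$, there is a problem satisfying Assumptions 4.1–4.3, with $M=d=\Delta=2$ and $B=\xi=\mathcal L=1$, such that for all sufficiently small $\sigma\ge0$, DP-SGD with $\eta=\eta_0/\sqrt{KT}$ has*

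$$
\max_{0\le t\le T}\mathbb P\left(\|g_t\|<\frac{1}{50\sqrt{\eta_0\varrho}\;T^{1/4}}\right)<1-\varrho.
$$

The proof is in Appendix A.3. Part (i) gives the printed radius as an asymptotic statement. Its schedule is non-constructive and depends on the problem and on $\varrho$.

In part (ii), $\eta_0=2$ is the learning rate of [4] and of Theorem 1. The printed radius has leading order $\varrho^{-1/4}T^{-1/4}$, so it falls below the radius in (ii) when $\varrho$ is small and $T$ is then taken large. It therefore cannot hold uniformly over problems at that learning rate. The power $\varrho^{-1/2}$ in the leading terms of (3) and (5) is the best possible there.

## 5 Discussion

The effect of automatic clipping on the SGD analysis is to replace $\|g\|^2$ by $\|g\|^2/(2\|g\|+\kappa)$, where $\kappa=(\xi/\sqrt M+\gamma)^2/\gamma$. This expression is quadratic for small gradients and linear for large ones, so the two regimes need no separate treatment. Symmetry enters the clipping analysis once, when (2) is averaged. The stability constant supplies the term $4\gamma\|g\|^2$ in (2), which keeps the alignment positive for $g\ne0$ however large the noise is.

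## References

[1] M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, L. Zhang. Deep learning with differential privacy. CCS, 2016.

[2] A. Armacki, D. Bajović, D. Jakovetić, S. Kar. Sharp high-probability rates for nonlinear SGD under heavy-tailed noise via symmetrization. arXiv:2507.09093.

[3] J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. ICML, 2018.

[4] Z. Bu, R. Liu, Y.-X. Wang, S. Zha, G. Karypis. On the accuracy and efficiency of group-wise clipping in differentially private optimization. arXiv:2310.19215.

[5] Z. Bu, Y.-X. Wang, S. Zha, G. Karypis. Automatic clipping: Differentially private deep learning made easier and stronger. NeurIPS, 2023. arXiv:2206.07136.

[6] X. Chen, Z. S. Wu, M. Hong. Understanding gradient clipping in private SGD: A geometric perspective. NeurIPS, 2020. arXiv:2006.15429.

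[7] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM Journal on Optimization, 2013.

[8] D. Jakovetić, D. Bajović, A. K. Sahu, S. Kar, N. Milošević, D. Stamenković. Nonlinear gradient mappings and stochastic optimization: A general framework with applications to heavy-tail noise. arXiv:2204.02593.

[9] E. Sanabria. Regret-minimax clipping under unknown gradient noise. arXiv:2612.49485.

[10] X. Yang, H. Zhang, W. Chen, T.-Y. Liu. Normalized/clipped SGD with perturbation for differentially private non-convex optimization. arXiv:2206.13033.

## A Proofs

### A.1 Proof of Theorem 1: DP-SGD

Let $\kappa=(\xi/\sqrt M+\gamma)^2/\gamma$ and $H_t=\|g_t\|^2/(2\|g_t\|+\kappa)$. Apply Lemma 3.1 in each group, and use $\|g_t^{(m)}\|\le\|g_t\|$ in the denominators:

$$
g_t^\top\mathbb E_tG_t\ \ge\ \frac{B}{\sqrt M}\sum_m\frac{\|g_t^{(m)}\|^2}{2\|g_t^{(m)}\|+\kappa}\ \ge\ \frac{B}{\sqrt M}H_t .
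$$

Since $\|\phi\|\le1$, we also have $\mathbb E_t\|G_t\|^2\le B^2+\sigma^2d=B^2K$. Assumption 4.2 then gives

$$
\mathbb E_tL_{t+1}\le L_t-\frac{\eta B}{\sqrt M}H_t+\frac{\mathcal L\eta^2B^2K}{2}.
$$

Take expectations, sum over $t<T$, and use $\mathbb E(L_0-L_T)\le\Delta$. With the stated $\eta$,

$$
\frac1T\sum_{t<T}\mathbb EH_t\le\sqrt M\left(\frac{\Delta}{\eta BT}+\frac{\mathcal L\eta BK}{2}\right)=A.
$$

Choose $t$ with $\mathbb EH_t\le A$, and put $u=A/\varrho$. By Markov's inequality, $H_t<u$ with probability at least $1-\varrho$. This event is the same as $(\|g_t\|-u)^2<u^2+\kappa u$, so on it

$$
\|g_t\|<\sqrt{\kappa u}+2u\le2\sqrt{\kappa u}+\frac{u^{3/2}}{\sqrt\kappa},
$$

where the last step is AM–GM. Since $\sqrt\kappa=10\xi/\sqrt M+1/10\ge1/10$, this proves (3). ∎

### A.2 Proof of Theorem 1: standard SGD

The update is $w_{t+1}=w_t-\eta\bar g_t$ with $\bar g_t=\frac1B\sum_ig_{t,i}$. Assumption 4.3 gives $\mathbb E_t\bar g_t=g_t$ and $\mathbb E_t\|\bar g_t\|^2\le\|g_t\|^2+\xi^2/B$. Since $\mathcal L\eta\le1$, Assumption 4.2 yields

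$$
\mathbb E_tL_{t+1}\le L_t-\frac\eta2\|g_t\|^2+\frac{\mathcal L\eta^2\xi^2}{2B}.
$$

Summing as before, some $t<T$ has $\mathbb E\|g_t\|^2\le(2\Delta\mathcal L+\xi^2/B)/\sqrt T$. Markov's inequality applied to $\|g_t\|^2$ gives (4). ∎

### A.3 Proof of Theorem 2

**Part (i).** Let $\bar L\ge L_*$ be the infimum of $\mathbb EL_n$ over all $n$ and all deterministic schedules of length $n$. Choose a schedule with $\mathbb EL_n\le\bar L+\varrho\Delta/2$. Every deterministic continuation of it satisfies $\mathbb E(L_n-L_T)\le\varrho\Delta/2$.

Appendix A.1 uses $\Delta$ only as a bound on the expected decrease of the loss. For $T\ge\max\{2n,1\}$, apply that argument to the last $T-n$ steps, with $(\Delta,T)$ replaced by $(\varrho\Delta/2,\,T-n)$, including in the learning rate. Then $A$ is replaced by a number at most $\sqrt\varrho A$, so $u\le A/\sqrt\varrho$. This is the claim.

**Part (ii).** In the example, one coordinate descends a slope immediately. The other waits at a local maximum until a rare sample pushes it onto the same slope.

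First let $\sigma=0$, and set

$$
q=\frac{1}{25\sqrt{\eta_0\varrho}\;T^{1/4}},\qquad\beta=\frac{\eta_0}{\sqrt{2T}},\qquad n=\lceil8\varrho T\rceil.
$$

For large $T$,

$$
\beta\le q\le\tfrac12,\qquad\tfrac\beta2(1+\beta)^{n/2}\ge q,\qquad q+\frac{n\beta q}{\gamma}\le\frac1q-q. \tag{6}
$$

The second inequality holds because $n\beta$ has order $\sqrt T$. The third holds because $q\to0$ and $n\beta q^2/\gamma\to800/(625\sqrt2)<1$.

Let $f$ be the even function with $f(0)=0$ and

$$f'(x)=-\min\{x,\ q,\ (1/q-x)_+\}\qquad\text{for }x\ge0.$$

Then $f'$ is $1$-Lipschitz, $-1\le f\le0$, and $|f'|=q$ on the slope $S=\{x:q\le|x|\le1/q-q\}$.

Take $L(w)=f(w^{(1)})+f(w^{(2)})$, $w_0=(q,0)$ and $L_*=L_0-2$. The first coordinate has no gradient noise. In the second, the noise is i.i.d. over time, equal to $+1$ or $-1$ with probability $1/(2T)$ each, and zero otherwise. Assumptions 4.1–4.3 hold for $T\ge2$.

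A noise-free step increases the absolute value of a coordinate $x$ by $\beta|f'(x)|/(|f'(x)|+\gamma)$. This increment is at most $\beta q/\gamma$, and it is at least $\beta|x|$ when $|x|\le q$. By (6), we obtain two facts.

- The first coordinate lies in $S$ at every time $t\le n$.
- The second coordinate stays at $0$ until the first nonzero noise, which gives it absolute value $\beta/(1+\gamma)\in[\beta/2,q]$. After $k$ further noise-free steps it lies in $S$, for every integer $k\in[n/2,n]$.

Hence $\|g_t\|\ge q$ surely when $t\le n$. When $n<t\le T$, consider for each integer $k\in[n/2,n]$ the event that the only nonzero noise among steps $0,\dots,t-1$ occurs at step $t-1-k$. There are at least $n/2$ such events. They are disjoint, and each implies $\|g_t\|\ge q$. Therefore

$$
\mathbb P(\|g_t\|\ge q)\ge\frac n2\cdot\frac1T\Big(1-\frac1T\Big)^{T-1}\ge\frac{4\varrho}{e}>\varrho.
$$

Finally, for fixed samples and Gaussian vectors, each $g_t$ is continuous in $\sigma$. By Fatou's lemma, $\mathbb P(\|g_t\|>q/2)>\varrho$ for all of the finitely many $t\le T$ once $\sigma$ is small enough. Since $q/2$ is the radius in (ii), the proof is complete. ∎
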